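\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DS}{\mathcal{D}_{\mathcal{S}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\heading}[1]{\smallskip\noindent\textbf{#1}}

\title{A Min--Max Recurrence for the Skorokhod Distance\\ between Polygonal Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Skorokhod distance} compares two traces after a distortion of time,
and charges both for the distortion and for the remaining difference in
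values. Majumdar and Prabhu proved that it can be computed in polynomial time
for polygonal traces in $\R^n$ under the $L_1$, $L_2$ and $L_\infty$ norms.

We give a short, self-contained proof of their theorem. A distortion of time
interleaves the breakpoints of the two traces, and the maximal blocks of
breakpoints coming from one trace can be optimized independently. The cost of
a block is a maximum over pairs of its members. The distance therefore
satisfies a min--max recurrence on numbers, which is evaluated by filling in
tables, with no search over critical values and no dynamic geometric data
structure. For traces with at most $m$ segments, and with unit-cost real
arithmetic (including square roots for $L_2$), this takes time
$O(m^3n+m^2n\log n)$ for $L_1$, $O(m^3+m^2n)$ for $L_2$, and $O(m^3n)$ for
$L_\infty$, slightly less than the original bounds. The original bounds for
the decision problem follow from the same recurrence.
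\end{abstract}

\section{Introduction}

Two executions of a hybrid system may pass through nearly the same values at
slightly different times. A useful metric on traces should regard them as
close. The Skorokhod metric does so by letting an increasing bijection $r$, a
\emph{retiming}, align the timelines of the traces $x$ and $y$. The distance is
the infimum over $r$ of
\[
\max\Big(\sup_s |r(s)-s|,\ \sup_s \norm{x(s)-y(r(s))}\Big).
\]
In applications such as conformance testing~\cite{DMP15}, traces are sampled
and then interpolated linearly, so they are \emph{polygonal}.

Majumdar and Prabhu~\cite{MP14} showed that for polygonal traces in $\R^n$ with
$m_x$ and $m_y$ segments the distance can be computed in time
\begin{equation}\label{eq:MP}
O\Big(m_xm_y(m_x+m_y)\big(P_0+\log(m_xm_y)\big)+m_xm_yH_0\Big),
\end{equation}
and that whether it is at most a given $\delta$ can be decided in time
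$O(m_xm_yH_0)$. Here $(P_0,H_0)$ is $(\mathrm{LP}(n),n^2)$ for $L_1$, $(n,n)$
for $L_2$, and $(\mathrm{LP}(n),n)$ for $L_\infty$, where $\mathrm{LP}(n)$ is
the time to solve a linear program with $O(n)$ variables and constraints.
Their proof passes to a Fr\'echet distance in $\R^{n+1}$ and solves the
decision problem in the free space diagram. It then classifies the critical
values of $\delta$ at which a new passage opens, computes these values for each
norm, sorts them, and runs a binary search. The computation for $L_2$ is a
long case analysis.

\heading{Our Contributions.}
We prove this theorem, with somewhat better bounds (Theorem~\ref{thm:main}),
from an explicit formula for the distance. There are two observations.
\begin{enumerate}
\item The graph of a retiming follows a staircase of cells in the grid formed
by the breakpoints. Where the staircase turns, monotonicity holds
automatically. So the straight runs of a staircase are independent
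optimization problems (Proposition~\ref{prop:stair}).
\item The optimum of a run is the largest of the optima of its
``backward'' pairs of steps (Lemma~\ref{lem:run}).
\end{enumerate}
Removing the last run of a staircase then gives a recurrence. We never have
to describe how the free space changes with $\delta$, or to argue that a list
of critical values is complete. Strict monotonicity of retimings is handled by
one explicit perturbation. To compute the distance, the only geometric task is
to minimize the maximum of two convex functions on $[0,1]$, and degenerate
configurations need no separate treatment.

\heading{Related Work.}
Treating time as an extra coordinate is the reduction of~\cite{MP14}. The grid
and the use of convexity in its cells are due to Alt and Godau~\cite{AG95}. Our
decision procedure is theirs, rederived from the recurrence, and our pair
values are their critical values. Afshani and Driemel~\cite{AD18} showed, for
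the purpose of range searching, that feasibility of a sequence of cells at a
fixed threshold is determined by predicates involving at most two sides in one
row or column. Our two observations are a quantitative form of that fact. The
backward-pair formula was proved by de~Berg, Mehrabi and
Ophelders~\cite{BMO17} for a curve and a horizontal segment in the Euclidean
plane; see also~\cite{BHO22}.

The closest algorithm is the ``retractable leash'' of Buchin et
al.~\cite{BBL16} for the Fr\'echet distance. It also avoids the decision
problem, and it finds the least cost of reaching each cell side by considering
where a path enters the current row or column. Our recurrence shares this idea.
Their algorithm is nearly quadratic in the number of segments, and so faster
than ours. Its proof needs a monotonicity property of optimal paths, a
description of costs by envelopes of truncated functions, a queue invariant,
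and a dynamic envelope structure suited to the norm. Combining the idea with
backward pairs replaces the envelopes by numbers and makes all four
unnecessary. Other simplifications of~\cite{AG95} use a randomized search
among critical values~\cite{HR14}, or repeatedly refine a graph on the minima
of the cell sides~\cite{HRR25,CHR25}. We use those minima once, to recognize
backward pairs.

None of these results is assumed below. The only theorem we quote is that
linear programs in two variables can be solved in linear time~\cite{Meg83},
and it is needed only to improve on~\eqref{eq:MP} for $L_\infty$.

\heading{Outline of the Paper.}
Section~\ref{sec:def} fixes notation, and Section~\ref{sec:stair} expresses the
distance through staircases. Section~\ref{sec:algo} derives the algorithms for
an arbitrary norm in terms of two primitives, which
Section~\ref{sec:prim} supplies for $L_1$, $L_2$ and $L_\infty$.
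Section~\ref{sec:main} states the resulting theorem and its version with
windows, and Section~\ref{sec:concl} concludes.

\section{Traces and the Skorokhod Distance}\label{sec:def}

Fix a norm $\norm{\cdot}$ on $\R^n$. A trace $x:[0,T_x]\to\R^n$ is
\emph{polygonal} with $m_x\ge1$ segments if there are breakpoints
$0=s_0<\dots<s_{m_x}=T_x$ such that $x$ is affine on each $[s_{i-1},s_i]$. It
is given by the pairs $(s_i,x(s_i))$. Throughout, $y:[0,T_y]\to\R^n$ is a second
polygonal trace, with breakpoints $0=t_0<\dots<t_{m_y}=T_y$, and
\[
d(s,t)=\max\big(|s-t|,\ \norm{x(s)-y(t)}\big).
\]

\begin{definition}[Skorokhod distance]
A \emph{retiming} is a continuous, strictly increasing bijection
$r:[0,T_x]\to[0,T_y]$. Its cost is $\cost(r)=\max_s d(s,r(s))$, the maximum of
$d$ on its graph. The \emph{Skorokhod distance} is $\DS(x,y)=\inf_r\cost(r)$.
\end{definition}

As in~\cite{MP14}, running times count exact operations on real numbers:
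arithmetic, comparisons and, for $L_2$, square roots.

\section{From Retimings to Staircases}\label{sec:stair}

For $1\le i\le m_x$ and $1\le j\le m_y$, the \emph{cell} $(i,j)$ is the
rectangle $[s_{i-1},s_i]\times[t_{j-1},t_j]$. The function $d$ is continuous.
It is convex on each cell, because $s-t$ and $x(s)-y(t)$ are affine there.

A \emph{horizontal step} leads from cell $(i,j)$ to cell $(i+1,j)$, and a
\emph{vertical step} from $(i,j)$ to $(i,j+1)$. Adapting a term
from~\cite{BBMM17}, we call the common side of the two cells the \emph{door} of
the step. We parametrize a door affinely as $e(\lambda)$, $0\le\lambda\le1$,
starting from its lower or left end, and put $\varphi_e(\lambda)=d(e(\lambda))$.
This is a continuous convex function.

\begin{definition}[Runs and staircases]
A \emph{run} is a nonempty sequence of consecutive steps in one direction. If
its doors are $e_1,\dots,e_k$, in this order, its cost is
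\begin{equation}\label{eq:run}
c(e_1,\dots,e_k)=\min_{0\le\lambda_1\le\dots\le\lambda_k\le1}\ \
\max_{1\le a\le k}\varphi_{e_a}(\lambda_a).
\end{equation}
A \emph{staircase} is a sequence of consecutive steps starting at cell $(1,1)$.
Its cost is the largest cost of its maximal runs, or $0$ if it has no steps.
Let $\sigma$ be the least cost of a staircase ending at $(m_x,m_y)$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15]
\fill[gray!15] (0,0) rectangle (3,1);
\fill[gray!15] (2,1) rectangle (3,3);
\fill[gray!15] (3,2) rectangle (4,3);
\draw[gray] (0,0) grid (4,3);
\draw[line width=1.8pt] (1,0)--(1,1) (2,0)--(2,1) (2,1)--(3,1)
                        (2,2)--(3,2) (3,2)--(3,3);
\draw (0,0)--(1,0.5)--(2,0.75)--(2.25,1)--(2.7,2)--(3,2.3)--(4,3);
\fill (1,0.5) circle (2pt) (2,0.75) circle (2pt) (2.25,1) circle (2pt)
      (2.7,2) circle (2pt) (3,2.3) circle (2pt);
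\node at (1.22,0.2) {$e_1$};  \node at (2.22,0.2) {$e_2$};
\node at (2.78,1.2) {$e_3$};  \node at (2.22,2.2) {$e_4$};
\node at (2.78,2.78) {$e_5$};
\end{tikzpicture}
\caption{A staircase with maximal runs $(e_1,e_2)$, $(e_3,e_4)$ and $(e_5)$.
Points on the doors of different runs can be chosen independently.}
\label{fig:stair}
\end{figure}

\begin{proposition}[From retimings to staircases]\label{prop:stair}
For polygonal traces and any norm,
\[
\DS(x,y)=\max\big(d(0,0),\ d(T_x,T_y),\ \sigma\big).
\]
\end{proposition}

\begin{proof}
Let $D$ denote the right-hand side.

\emph{$\DS(x,y)\ge D$.} Given a retiming $r$, merge the lists
$s_1,\dots,s_{m_x-1}$ and $r^{-1}(t_1),\dots,r^{-1}(t_{m_y-1})$ in nondecreasing
order, breaking ties arbitrarily. Read each entry of the first list as a
horizontal step and each entry of the second as a vertical step. This gives a
staircase ending at $(m_x,m_y)$. For each entry $s$, the point $(s,r(s))$ lies on
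the door of the corresponding step. Indeed, if exactly $j-1$ entries of the
second list precede $s_i$, then its step leads from $(i,j)$ to $(i+1,j)$, and
$t_{j-1}\le r(s_i)\le t_j$; vertical steps are symmetric. These points are
nondecreasing in both coordinates, so their parameters are admissible
in~\eqref{eq:run} for every run. They lie on the graph of $r$, as do $(0,0)$ and
$(T_x,T_y)$. Hence $\cost(r)\ge D$.

\emph{$\DS(x,y)\le D$.} Take a staircase of cost $\sigma$ ending at $(m_x,m_y)$,
with doors $e_1,\dots,e_N$. Choose $\lambda_1,\dots,\lambda_N$ by
solving~\eqref{eq:run} separately for each maximal run. For $0<\varepsilon<1$
put $z_0=(0,0)$, $z_{N+1}=(T_x,T_y)$, and
\[
z_a=e_a\Big((1-\varepsilon)\lambda_a+\varepsilon\,\frac{a}{N+1}\Big)
\qquad(1\le a\le N).
\]
The new parameters lie in $(0,1)$ and increase strictly along each run. The
points $z_a$ and $z_{a+1}$ lie in a common cell, and both coordinates increase
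strictly from the first to the second (see Figure~\ref{fig:stair}):
\begin{itemize}
\item Within a run, we cross the cell from left to right or from bottom to top,
and the parameter increases.
\item At a turn, we move from the interior of the left side to the interior of
the top side, or from the interior of the bottom side to the interior of the
right side. Both coordinates increase, whatever the parameters are.
\item For $a=0$, we move from the lower left corner to the interior of the top or
right side, or to the opposite corner if $N=0$. The case $a=N$ is symmetric.
\end{itemize}
So the polygonal line $z_0z_1\dots z_{N+1}$ is the graph of a retiming. By
convexity of $d$ on cells its cost is $\max_a d(z_a)$, which tends to $D$ as
$\varepsilon\to0$.
\end{proof}

\section{Computation of the Cheapest Staircase}\label{sec:algo}

\subsection{The Recurrence}

Let $X(i,j)$ be the least cost of a staircase that reaches cell $(i,j)$ by a
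horizontal last step, and let $Y(i,j)$ be the same for a vertical last step. We
let $\min\emptyset=\infty$, and we count the empty staircase as both kinds, so
that $X(1,1)=Y(1,1)=0$. Thus $\sigma=\min\big(X(m_x,m_y),Y(m_x,m_y)\big)$. Write
$c[C,C']$ for the cost of the run from cell $C$ to cell $C'$.

\begin{lemma}\label{lem:rec}
For $(i,j)\ne(1,1)$,
\begin{equation}\label{eq:rec}
\begin{aligned}
X(i,j)&=\min_{1\le a<i}\ \max\big(Y(a,j),\ c[(a,j),(i,j)]\big),\\
Y(i,j)&=\min_{1\le b<j}\ \max\big(X(i,b),\ c[(i,b),(i,j)]\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The staircases ending with a horizontal step are exactly those obtained by
appending a horizontal run to a staircase that is empty or ends with a vertical
step. The appended run is maximal, so the cost is the larger of the costs of the
two parts. The second equation is symmetric.
\end{proof}

\subsection{The Cost of a Run}

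For doors $e$ and $f$, possibly equal, let
\[
w(e,f)=\min_{0\le\lambda\le1}\max\big(\varphi_e(\lambda),\varphi_f(\lambda)\big).
\]
For each door $e$ fix an arbitrary minimizer $\alpha(e)$ of $\varphi_e$. In a
run with doors $e_1,\dots,e_k$, call a pair of indices $a\le b$ \emph{backward}
if $\alpha(e_a)\ge\alpha(e_b)$. Every pair $(a,a)$ is backward.

Given $\delta\ge0$, the set
$I_a=\{\lambda\in[0,1]:\varphi_{e_a}(\lambda)\le\delta\}$ is empty or a closed
interval $[\lo_a,\hi_a]$. If it is empty, put $\lo_a=+\infty$ and
$\hi_a=-\infty$.

\begin{lemma}\label{lem:run}
For a run with doors $e_1,\dots,e_k$:
\begin{enumerate}
\item[(a)] $c(e_1,\dots,e_k)\le\delta$ if and only if $\lo_a\le\hi_b$ for all
$a\le b$;
\item[(b)] $c(e_1,\dots,e_k)$ is the maximum of $w(e_a,e_b)$ over the backward
pairs $(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cost is at most $\delta$ exactly when there are points
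$\lambda_1\le\dots\le\lambda_k$ with $\lambda_a\in I_a$. Such points give
$\lo_a\le\lambda_a\le\lambda_b\le\hi_b$. Conversely, if the inequalities hold,
then no $I_b$ is empty and we can take $\lambda_b=\max_{a\le b}\lo_a$.

(b) The maximum is at most $\delta$ exactly when $I_a\cap I_b\ne\emptyset$ for
every backward pair. We show that, for every $\delta$, this is equivalent to the
condition in (a). Taking $a=b$, both conditions require all intervals to be
nonempty, so assume that they are. Then $\alpha(e_a)\in I_a$ for every $a$. If
$a\le b$ is not backward, then $\lo_a\le\alpha(e_a)<\alpha(e_b)\le\hi_b$, so its
inequality in (a) is automatic. If it is backward, then
$\lo_b\le\alpha(e_b)\le\alpha(e_a)\le\hi_a$, so $I_a$ meets $I_b$ if and only if
$\lo_a\le\hi_b$.
\end{proof}

\begin{example}[A backward pair]
Let $x$ take the values $0,6,0,6$ at the times $0,1,2,3$, and let $y(t)=2t$ on
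$[0,3]$. The only staircase to the last cell is a run with two doors $e_1,e_2$,
on which $t=3\lambda$. The restrictions of $d$ to them are $\max(|t-1|,6-2t)$ and
$\max(|t-2|,2t)$. Both have minimum $4/3$, at $t=7/3$ and $t=2/3$ respectively.
The pair $(1,2)$ is backward, and $\DS(x,y)=w(e_1,e_2)=3$. No retiming attains
this value, since that would force $r(1)=r(2)=3/2$.
\end{example}

\subsection{Algorithms for the Decision Problem and for the Value}

The norm enters through two \emph{geometric primitives}. We write their running
times in terms of parameters $H\ge n$ and $P\ge1$, and assume that $d$ can be
evaluated at the two corners $(0,0)$ and $(T_x,T_y)$ in time $O(H)$.
\begin{enumerate}
\item[(G1)] Given a door $e$ and $\delta\ge0$, find the interval
$\{\lambda\in[0,1]:\varphi_e(\lambda)\le\delta\}$ in time $O(H)$.
\item[(G2)] After $O(H)$ preprocessing per door: given doors $e,f$, find $w(e,f)$
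and a $\lambda$ attaining it in time $O(P)$. For $e=f$ this yields $\alpha(e)$.
\end{enumerate}

\begin{proposition}[The decision problem]\label{prop:decide}
Given \textup{(G1)}, whether $\DS(x,y)\le\delta$ for a given $\delta\ge0$ can be
decided in time $O(m_xm_yH)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:stair} it suffices to decide $X(i,j)\le\delta$ and
$Y(i,j)\le\delta$ for every cell. We do so in lexicographic order. Shortening a
run cannot increase its cost. So in the first line of~\eqref{eq:rec} we need only
test the largest $a<i$ with $Y(a,j)\le\delta$, and if there is none then
$X(i,j)>\delta$. Call the run from this $(a,j)$ to $(i,j)$ the \emph{current run}
of row $j$. On passing from $i$ to $i+1$, the current run is replaced by the
single new step if $Y(i,j)\le\delta$. Otherwise it is extended by that step, if
it exists.

For the current run we store the largest value $\lo$ among its doors, and one bit
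saying whether the condition of Lemma~\ref{lem:run}(a) holds. To add a door, we
call (G1), update the largest $\lo$, and compare it with the new $\hi$. Columns
are treated in the same way. Each cell takes time $O(H)$.
\end{proof}

\begin{proposition}[The value]\label{prop:value}
Given \textup{(G2)}, the value $\DS(x,y)$ can be computed in time
$O\big(m_xm_y(m_x+m_y)P+m_xm_yH\big)$.
\end{proposition}

\begin{proof}
Preprocess the $O(m_xm_y)$ doors and find all $\alpha(e)$. Give the empty
sequence cost $0$. By Lemma~\ref{lem:run}(b),
\begin{equation}\label{eq:table}
c(e_1,\dots,e_k)=\max\big(c(e_1,\dots,e_{k-1}),\ c(e_2,\dots,e_k),\ w^*\big),
\end{equation}
where $w^*=w(e_1,e_k)$ if $\alpha(e_1)\ge\alpha(e_k)$, and $w^*=0$ otherwise.
The grid has $m_y\binom{m_x}{2}+m_x\binom{m_y}{2}$ runs. Tabulate their costs
by~\eqref{eq:table} in order of length, in time $O(P)$ each. Then
evaluate~\eqref{eq:rec} in lexicographic order, which uses each run once, and
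apply Proposition~\ref{prop:stair}.
\end{proof}

\section{The Geometric Primitives for the Three Norms}\label{sec:prim}

Along a door both $s-t$ and $x(s)-y(t)$ are affine, so
\[
\varphi_e(\lambda)=\max\big(|p+\lambda q|,\ \norm{u+\lambda v}\big),
\]
where $p,q\in\R$ and $u,v\in\R^n$ are read off the input in time $O(n)$.

For $L_1$ and $L_2$ we write this function, or its square, down explicitly. A
\emph{description of size $K$} of a function on $[0,1]$ is a sorted subdivision
of $[0,1]$ into at most $K$ closed intervals, together with a polynomial of
degree at most two that equals the function on each of them.

\begin{lemma}\label{lem:pieces}
From descriptions of size $K$ of functions $g$ and $h$ one can find, in time
$O(K)$: a description of size $O(K)$ of $\max(g,h)$; the minimum of $g$ and a
minimizer; and the least and greatest $\lambda$, if any, at which $g$ is at most
a given number.
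\end{lemma}

\begin{proof}
For the maximum, merge the two subdivisions. Cut each interval on which $g-h$ is
not identically zero at the at most two roots of $g-h$. On each resulting
interval keep the polynomial that is larger at the midpoint, or either one if
they agree. For the minimum, try the endpoints of each interval, and the vertex
of its parabola if there is one inside. For the last task, solve one inequality
of degree at most two on each interval.
\end{proof}

\begin{proposition}\label{prop:prim}
The primitives \textup{(G1)} and \textup{(G2)} can be implemented with $(P,H)$
equal to $(n,\,n\log(2n))$ for $L_1$, to $(1,n)$ for $L_2$, and to $(n,n)$ for
$L_\infty$.
\end{proposition}

\begin{proof}
\textbf{$L_1$-norm.} In the sum $\sum_k|u_k+\lambda v_k|$, the terms with
$v_k=0$ are constant and the others equal $|v_k|\,|\lambda-\theta_k|$, where
$\theta_k=-u_k/v_k$. As in~\cite{MP14}, sort the $\theta_k$. To the left of all
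of them the sum is an affine function, found in time $O(n)$, and passing
$\theta_k$ adds $2|v_k|(\lambda-\theta_k)$ to it. Restricting to $[0,1]$ and
taking the maximum with $\pm(p+\lambda q)$ gives a description of $\varphi_e$ of
size $O(n)$, in time $O(n\log(2n))$. Lemma~\ref{lem:pieces} then answers each
primitive in time $O(n)$.

\textbf{$L_2$-norm.} The square $\varphi_e^2$ is the maximum of the polynomials
$(p+\lambda q)^2$ and
$\langle u,u\rangle+2\lambda\langle u,v\rangle+\lambda^2\langle v,v\rangle$. So
it has a description of size $O(1)$, found in time $O(n)$. Since
$\varphi_e\le\delta$ is equivalent to $\varphi_e^2\le\delta^2$, and
$w(e,f)^2=\min_\lambda\max(\varphi_e^2,\varphi_f^2)$ with the same minimizers,
Lemma~\ref{lem:pieces} then answers each primitive in time $O(1)$.

\textbf{$L_\infty$-norm.} Here $\varphi_e$ is the maximum of the $2n+2$ affine
functions $\pm(p+\lambda q)$ and $\pm(u_k+\lambda v_k)$. So (G1) is a system of
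$O(n)$ linear inequalities in one variable, which is solved in one pass.
Primitive (G2) is the linear program that minimizes $z$ subject to
$0\le\lambda\le1$ and $z\ge\ell(\lambda)$ for the $4n+4$ affine functions $\ell$
of $e$ and $f$. A linear program with two variables and $N$ constraints can be
solved deterministically in time $O(N)$~\cite{Meg83}.
\end{proof}

\section{The Complete Algorithm}\label{sec:main}

Propositions~\ref{prop:decide}, \ref{prop:value} and~\ref{prop:prim} together
prove the following.

\begin{theorem}\label{thm:main}
Let $x:[0,T_x]\to\R^n$ and $y:[0,T_y]\to\R^n$ be polygonal traces with $m_x$ and
$m_y$ segments, and let the norm be $L_1$, $L_2$ or $L_\infty$. In the model of
Section~\ref{sec:def}, the distance $\DS(x,y)$ can be computed exactly and
deterministically in time
\[
O\big(m_xm_y(m_x+m_y)\,P+m_xm_y\,H\big),
\]
and whether $\DS(x,y)\le\delta$ can be decided in time $O(m_xm_yH)$, where
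\begin{itemize}
\item $P=n$ and $H=n\log(2n)$ for $L_1$;
\item $P=1$ and $H=n$ for $L_2$;
\item $P=n$ and $H=n$ for $L_\infty$. \qed
\end{itemize}
\end{theorem}

Since $\mathrm{LP}(n)=\Omega(n)$, we have $P=O(P_0)$ and $H=O(H_0)$ for each
norm. Theorem~\ref{thm:main} therefore contains both~\eqref{eq:MP} and the
decision bound of~\cite{MP14}. If a general solver is used for the linear program
in the $L_\infty$ case, then $P=\mathrm{LP}(n)$ there, and~\eqref{eq:MP} follows
without~\cite{Meg83}.

\heading{Retimings within a Window.}
Majumdar and Prabhu also consider retimings that match segment $i$ of $x$ only
with segments $j$ of $y$ such that $|i-j|\le W$, for an integer $W\ge1$. Call
these cells $(i,j)$ the \emph{band}, and take the infimum of $\cost(r)$ over the
retimings whose graph lies in their union. We may assume $|m_x-m_y|\le W$, since
otherwise there is no such retiming.

Proposition~\ref{prop:stair} holds for this infimum when staircases are confined
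to the band. The retiming built in the second half of its proof stays in the
cells of the given staircase. The staircase built in the first half visits only
cells whose interior the graph meets, except at ties. At a tie the graph passes
from the interior of a cell $(i,j)$ to that of $(i+1,j+1)$. We break it by going
through $(i+1,j)$ if $i\le j$ and through $(i,j+1)$ otherwise, which stays in the
band because $W\ge1$.

Let $M=\max(m_x,m_y)$. The band meets each row and column in a block of at most
$2W+1$ consecutive cells, so it has $O(MW)$ cells and $O(MW^2)$ runs. Restricted
to the band, the same algorithms compute the value in time $O(MW^2P+MWH)$ and
solve the decision problem in time $O(MWH)$.

\section{Conclusion}\label{sec:concl}

For any norm, the Skorokhod distance between polygonal traces is the largest of
the two endpoint costs and the cost of a cheapest staircase, and the latter is
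given by the recurrences~\eqref{eq:rec} and~\eqref{eq:table}. For $L_1$, $L_2$
and $L_\infty$, one-variable computations turn these identities into the theorem
of Majumdar and Prabhu. The running time is cubic in the number of segments
because every run is tabulated. Parametric search~\cite{AG95}, as noted
in~\cite{MP14}, reduces this dependence at the price of a considerably more
involved algorithm.

\end{document}
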